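# Limits of Branching in the Flow Space for Networks with Unsplittable Node Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much branching can add to the cutting plane approach of Davarnia, Richard, İçyüz-Ay and Taslimi for networks with *no-split no-merge* (NSNM) nodes, when the model contains only integer flow variables. We allow every cut and every polyhedral disjunction that is locally valid for one NSNM node or for one aggregation of such nodes. Fix a network with zero lower bounds and no unusable capacity, and replace each arc by $n$ parallel copies. A constant number of cuts proves $n$ times the bound obtained by convexifying all aggregations of the original network. Now fix a target per copy that lies strictly between this bound and the limiting optimum. We show that the smallest branch-and-cut tree that proves the target with at most $d$ children per branching has $2^{\Theta(n/d)}$ inequalities, for $2\le d\le n/\log n$. A network with five arcs already has such targets. For every $R$ and $\alpha$, we also construct a network on which, for large $n$, trees with any number of children need $n^R$ inequalities to certify the optimum within a factor $\alpha$. In contrast, a linear program of size independent of $n$ gives the optimum of each of these instances up to an additive constant.

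**Keywords:** Network optimization; Unit trains; Branch-and-cut; Lower bounds; Forbidden intersections.

## 1 Introduction

At an NSNM node of a network, the nonzero incoming flows and the nonzero outgoing flows must form the same multiset. We ask whether this condition can be enforced efficiently by branching and cutting on the flow variables alone.

### 1.1 Motivation

Davarnia, Richard, İçyüz-Ay and Taslimi [5] introduced the NSNM requirement to model yards at which unit trains cannot be resized. Their mixed integer formulation has a binary variable for each pair of an incoming and an outgoing arc. Because this formulation is large, they develop cuts that involve only the flows. They apply these cuts to single nodes and to sets of NSNM nodes aggregated into one.

The cuts perform well, but they leave a gap. The last paragraph of [5] therefore calls for a branching mechanism that imposes NSNM without the binary variables, and suggests combining it with local cuts.

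Many mechanisms are conceivable. One can branch on thresholds, on general hyperplanes, on the partner of an arc, or on polyhedra described by many inequalities. We bound what all of them can achieve. We work with networks in which each leg can be used by many trains. As in [5, Section 3.1], this is modeled by replicating arcs.

### 1.2 Literature Review

The single node convex hull, node aggregation and the generalized unsplittable flow problem (GUFP) are due to [5]. Salemi and Davarnia [15] later solved a stochastic version of GUFP with decision diagrams whose variables encode the arc matchings. We are not aware of earlier bounds on the size of branching trees for NSNM. For other disjunctive constraints, branching directly on the original variables is well established; see [12] for multiway schemes.

Lower bounds for branching on general split disjunctions are given by Dadush and Tiwari [3], by Dey, Dubey and Molinaro [6], and, for compact integer programs, by Gläser and Pfetsch [9]. Basu, Conforti, Di Summa and Jiang [2] relate tree size to the sparsity of the splits. These results measure the cost of enforcing integrality. They do not apply to our model, in which any inequality valid for the integer points of a subproblem costs one unit.

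The closest earlier argument is in [6]. There, the Sauer–Shelah lemma shows that a leaf containing many 0-1 points also contains a point with many coordinates equal to $1/2$. We need an integer point in which every value occurs a prescribed number of times. We obtain it from the forbidden intersection theorem of Frankl and Rödl [7]; see also [13].

We borrow several other ideas. Decomposing the convex order into elementary transfers is classical; see [14]. Our treatment of sparse disjunctions uses a hitting set argument in the manner of Furst, Saxe and Sipser [8]. The random partitions in our upper bound are inspired by Ajtai's circuits for approximate counting [1]. Indexing variables by flow value is a standard device; see [4, 10].

### 1.3 Contribution

Consider a fixed instance with zero lower bounds and no unusable capacity (Assumption 1). Let $z^{\rm agg}$ be its bound after all aggregations have been convexified. Let $z^*$ be the limit of the optimum per copy when each arc has $n$ copies.

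In Section 2, we find the size of the smallest tree with at most $d$ children per branching that proves the bound $n\beta$. For fixed $\beta$, large $n$ and $2\le d\le n/\log n$, the answer is as follows.

| Target | Smallest size |
|---|---|
| $\beta\ge z^{\rm agg}$ | $O(1)$ |
| $z^*<\beta<z^{\rm agg}$ | $2^{\Theta(n/d)}$ |

Thus, with boundedly many children, closing any fixed fraction of a positive gap $z^{\rm agg}-z^*$ takes exponential size, on every such network. The exponential bound survives if a branching may also have arbitrarily many children that each add a single inequality or constrain boundedly many variables. This covers branching on the partner of an arc.

In Section 3, we drop all restrictions on the children. We show that no polynomial bounds the tree size over all networks, even when a constant factor error is accepted.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$, and $\log$ has base 2. Asymptotic notation refers to $n\to\infty$. Hidden constants may depend on the fixed instance and target, but not on $n$ or $d$.

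## 2 Analysis of Flow-Space Trees

Proofs are collected in the Appendix.

An instance $I$ of GUFP consists of a loopless directed multigraph $(V,A)$, a source $s$, a sink $t$, a set $\bar V\subseteq V\setminus\{s,t\}$ of NSNM nodes, integer capacities $u_e\ge1$ and rewards $r_e$. Lower bounds are zero, as in [5, Appendix C]. A flow is *balanced* if it is conserved at all nodes other than $s$ and $t$.

The instance $I^n$ has $n$ copies of each arc $e$, with flows $x_{e,1},\dots,x_{e,n}$ and objective $r(x)=\sum_{e,i}r_ex_{e,i}$. Let $X_n$ be the set of integer vectors with $0\le x_{e,i}\le u_e$. Let $\mathcal L_n$ be the polytope of balanced real vectors within these bounds.

For $E\subseteq\bar V$, let $\delta^-(E)$ and $\delta^+(E)$ be the arcs entering and leaving $E$. We denote by $\mathcal S^n_E$ the set of $x\in X_n$ whose nonzero flows on the copies of $\delta^-(E)$ and on the copies of $\delta^+(E)$ form the same multiset. In particular, $\mathcal S^n_\emptyset=X_n$. We define

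$$
\mathrm{OPT}_n=\max\Big\{r(x)\;\Big|\;x\in\mathcal L_n\cap\bigcap_{v\in\bar V}\mathcal S^n_{\{v\}}\Big\},\qquad
z^{\rm agg}=\max\Big\{r(x)\;\Big|\;x\in\mathcal L_1\cap\bigcap_{E\subseteq\bar V}\operatorname{conv}\mathcal S^1_E\Big\}.
$$

By [5, Proposition 1], these convex hulls are unchanged if real flows are allowed. Hence $z^{\rm agg}$ is the best bound that the cuts of [5] can give for $I$.

A *profile* $h$ assigns to each arc $e$ a probability vector $(h_{e,0},\dots,h_{e,u_e})$. We set $h_{e,k}=0$ for $k>u_e$. Its *mean* is given by $m_e(h)=\sum_kk\,h_{e,k}$, and its *value* is $\sum_er_em_e(h)$. We call $h$ *balanced* if its mean is balanced, and *positive* if $h_{e,k}>0$ whenever $0\le k\le u_e$.

The profile $h(x)$ of $x\in X_n$ records the fraction of the copies of $e$ that carry $k$ cars. Thus $x\in\mathcal S^n_E$ exactly when $h(x)$ lies in the set $\mathcal H_E$ of profiles satisfying

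$$
\sum_{e\in\delta^-(E)}h_{e,k}=\sum_{e\in\delta^+(E)}h_{e,k},\qquad\forall k\ge1. \tag{1}
$$

Let $\mathcal H$ be the polytope of balanced profiles that lie in $\mathcal H_{\{v\}}$ for all $v\in\bar V$. Summing the single node equations over $v\in E$ gives $\mathcal H\subseteq\mathcal H_E$. Let $z^*$ be the largest value of a profile in $\mathcal H$. It is the optimum of a linear program that does not depend on $n$.

**Proposition 1.** *We have $nz^*-O(1)\le\mathrm{OPT}_n\le nz^*$.* □

We impose a network version of [5, Assumption 2].

**Assumption 1.** *For each arc $e$, some $h\in\mathcal H$ has $h_{e,u_e}>0$.*

If this fails for $e$, then no feasible flow of any $I^n$ saturates a copy of $e$. We can then lower $u_e$, deleting the arc if its capacity reaches zero. This preprocessing preserves all feasible sets, and $z^{\rm agg}$ is understood to be computed after it.

**Proposition 2.** *Under Assumption 1, $\mathcal H$ contains a positive rational profile $h^0$.* □

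### 2.1 The Branching Model

A *flow-space tree* $\mathcal T$ for $I^n$ is a finite rooted tree whose vertices we call *subproblems*. Each subproblem $w$ other than the root carries a nonempty finite system of linear inequalities in $x$, with solution set $P_w$. The coefficients are arbitrary real numbers. The *cell* $C_w$ is the intersection of $\mathcal L_n$ with the sets $P_{w'}$ on the path from the root to $w$.

There is one rule. Each internal subproblem $w$ has a *label* $E\subseteq\bar V$ such that

$$
C_w\cap\mathcal S^n_E\ \subseteq\bigcup_{w'\text{ child of }w}P_{w'}. \tag{2}
$$

The tree *proves the bound* $z$ if $r(x)\le z$ on the cell of every leaf. Its *size* $|\mathcal T|$ is one plus the total number of inequalities in its systems.

A subproblem with a single child represents a round of cuts. Rule (2) admits all inequalities of [5], their local versions, and every inequality valid for the integer points of the cell. It does not require that validity be easy to check. A disjunction that is valid for real NSNM flows also satisfies (2), so our lower bounds cover real flows as well.

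**Proposition 3.** *A tree of size $O(1)$ that uses only cuts proves the bound $nz^{\rm agg}$.* □

Fix an integer $\kappa\ge2$. A child is *simple* if its system is a single inequality or involves at most $\kappa$ variables. Otherwise it is *wide*. Variable branching and split branching create only simple children. So does branching on the partner of an incoming arc, whose children impose $x_{e,i}=0$ or $x_{e,i}=x_{f,j}$ for an outgoing copy $(f,j)$.

### 2.2 Integer Points with a Prescribed Profile

For $e\in A$ and $0\le k<u_e$, define

$$
\phi_{e,k}(h)=\sum_j(j-k)^+h_{e,j}.
$$

The vector $\phi(h)$ determines $h$. Indeed, $h_{e,k}=\phi_{e,k-1}-2\phi_{e,k}+\phi_{e,k+1}$ for $k\ge1$, where $\phi_{e,k}=0$ for $k\ge u_e$. We write $\tau\preceq\sigma$ if $m(\tau)=m(\sigma)$ and $\phi(\tau)\le\phi(\sigma)$. This is the convex order: on each arc, train lengths are less dispersed under $\tau$ than under $\sigma$.

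When $n\sigma$ is integral, let $\Omega_n(\sigma)=\{x\in X_n\mid h(x)=\sigma\}$. Let $\mu_\sigma(K)$ be the fraction of $\Omega_n(\sigma)$ that lies in a set $K$. A sequence of sets $K_n$, indexed by infinitely many such $n$, is *$\sigma$-large* if $\mu_\sigma(K_n)\ge2^{-o(n)}$. We usually omit the index.

**Proposition 4.** *Let $\tau\preceq\sigma$ be positive rational profiles. There is an integer $q$ such that every $\sigma$-large sequence of convex sets, indexed by multiples of $q$, is also $\tau$-large.* □

We apply Proposition 4 to the points that a branching discards. These points need not form a convex set. The next result deals with this difficulty for children that involve few variables.

**Proposition 5.** *Let $\sigma$ be a positive rational profile, and let $U\subseteq\Omega_n(\sigma)$ be $\sigma$-large. Let $\mathcal F$ be any family of sets that are disjoint from $U$ and each depend on at most $\kappa$ coordinates. Then there is a $\sigma$-large $U'\subseteq U$ such that $X_n\cap\operatorname{conv}U'$ meets no member of $\mathcal F$.* □

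### 2.3 Matching Bounds on Tree Size

For the lower bound, we choose a balanced profile $\sigma$ that is very dispersed and has value close to $z^{\rm agg}$. A tree that proves a better bound must discard every point of $\Omega_n(\sigma)$. If one branching with few wide children discards too many of them, Propositions 4 and 5 produce a point that contradicts (2).

**Proposition 6.** *Let $I$ satisfy Assumption 1, and fix $\kappa$ and $\beta<z^{\rm agg}$. There is $c>0$ such that the following holds for all sufficiently large $n$ and all $d\ge0$. If a flow-space tree proves the bound $n\beta$ and each subproblem has at most $d$ wide children, then its size is at least $2^{cn/(d+1)}$.* □

This dependence on $d$ is correct. Wide children can certify, block by block, that train lengths are not very dispersed. With more children, smaller blocks suffice.

**Proposition 7.** *Fix $I$ and $\beta>z^*$. For $2\le d\le n/\log n$, there is a flow-space tree of size $2^{O(n/d)}$ that proves the bound $n\beta$ and has at most $d$ children per subproblem. Each of its labels contains at most one node.* □

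**Corollary 1.** *Let $I$ satisfy Assumption 1, and fix $z^*<\beta<z^{\rm agg}$. Uniformly for $2\le d\le n/\log n$, the smallest flow-space tree that proves the bound $n\beta$ with at most $d$ children per subproblem has size $2^{\Theta(n/d)}$.* □

Two NSNM nodes suffice for such targets to exist.

**Example 1.** Let $\bar V=\{v_1,v_2\}$, and consider the following arcs.

| Arc | $a$ | $a'$ | $f$ | $b$ | $b'$ |
|---|---|---|---|---|---|
| Ends | $(s,v_1)$ | $(s,v_1)$ | $(v_1,v_2)$ | $(v_2,t)$ | $(v_2,t)$ |
| Capacity | 1 | 12 | 12 | 4 | 12 |
| Reward | 4 | 0 | 0 | 1 | 0 |
| $\bar x$ | $3/4$ | $3$ | $15/4$ | $3$ | $3/4$ |

Each arc can be saturated by a single train, so Assumption 1 holds. At most $n$ trains cross the copies of $f$. A train that uses $a$ has one car and earns at most 5, which is attained through $b$. Any other train earns at most 4. Hence $\mathrm{OPT}_n=5n$ and $z^*=5$.

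The balanced vector $\bar x$ has value 6. On the boundary arcs of each aggregation, it is a convex combination of two NSNM flows:

| Aggregation | Weight $3/4$ | Weight $1/4$ |
|---|---|---|
| $\{v_1\}$ | 1 car from $a$ to $f$ | 12 cars from $a'$ to $f$ |
| $\{v_2\}$ | 4 cars from $f$ to $b$ | 3 cars from $f$ to $b'$ |
| $\{v_1,v_2\}$ | 1 car from $a$ to $b'$, and 4 cars from $a'$ to $b$ | no flow |

Thus $z^{\rm agg}\ge6$, and Corollary 1 applies to every $\beta\in(5,6)$.

**Remark 1.** Suppose that a leaf may use, at no cost, all inequalities valid for the sets $C_w\cap\mathcal S^n_E$. By linear programming duality, at most $n|A|+1$ of them are needed to prove its bound. This allowance therefore changes the size by at most a factor $O(n)$.

**Remark 2.** The lower bound does not require identical copies. Let $\Lambda$ be a positive integer. Give each copy of $e$ its own integer capacity in $[\Lambda u_e,(1+\epsilon)\Lambda u_e]$ and its own reward within $\epsilon$ of $r_e$. The substitution $x=\Lambda x'$ turns a tree that proves $n\Lambda\beta$ for this instance into a tree that proves $n(\beta+\epsilon\sum_eu_e)$ for $I^n$. Proposition 6 thus applies for small $\epsilon$, although the copies are no longer interchangeable.

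## 3 Unrestricted Branching

With about $n/\log n$ children per branching, Proposition 7 gives trees of polynomial size. The degree of the polynomial depends on the network and the target. We now show that it cannot be bounded, whatever disjunctions are used.

### 3.1 A General Criterion

A *ladder of height $R$* is a sequence $\Sigma_0,\dots,\Sigma_R$ of nonempty finite sets of rational profiles with two properties.

1. All the profiles have the same balanced mean. Their common value is the *value* of the ladder.
2. For all $j<R$, $\sigma\in\Sigma_j$ and $E\subseteq\bar V$, some $\tau\in\Sigma_{j+1}\cap\mathcal H_E$ satisfies $\tau\preceq\sigma$.

In words, any $R$ aggregations can be satisfied one after another by making train lengths less dispersed, while the total flow on each arc stays fixed.

**Proposition 8.** *Let $I$ satisfy Assumption 1 and have a ladder of height $R+1$ whose value exceeds $\beta$. For all sufficiently large $n$, every flow-space tree that proves the bound $n\beta$ has size at least $n^R$.* □

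### 3.2 Corridor Instances

The *corridor with $L$ legs* has nodes $s=v_0,v_1,\dots,v_L=t$, and all its inner nodes are NSNM. Leg $l$ consists of two arcs from $v_{l-1}$ to $v_l$. Arc $a_l$ has capacity $2^l$ and reward $2^{-l}$. Arc $b_l$ has capacity $M=2^{L+1}$ and reward 0.

**Proposition 9.** *Fix an integer $R\ge1$, a number $\alpha\ge1$ and a corridor with $L>2^{R+5}\alpha$ legs. For all sufficiently large $n$, every flow-space tree that proves the bound $\alpha\,\mathrm{OPT}_n$ has size at least $n^R$.* □

For fixed $L$, the instance $I^n$ has encoding length $O(n)$. Hence no mechanism that obeys (2) produces trees of polynomial size on all GUFP instances, even for certifying a constant factor.

Our results are asymptotic in the number of trains per leg, and they make no prediction for the sparse random instances tested in [5]. They also do not cover trees that use matching variables or other auxiliary variables. Proposition 1 indicates what the flow space lacks on replicated networks. Once trains are counted by length, the linear equations (1) close the gap up to an additive constant.

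## References

[1] M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic*, 24:1–48, 1983.

[2] A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization – II. arXiv:2011.05474, 2020.

[3] D. Dadush and S. Tiwari. On the complexity of branching proofs. arXiv:2006.04124, 2020.

[4] S. Dash, O. Günlük, and R. Hildebrand. Binary extended formulations. arXiv:1801.01208, 2018.

[5] D. Davarnia, J.-P. P. Richard, E. İçyüz-Ay, and B. Taslimi. Network models with unsplittable node flows with application to unit train scheduling. *Operations Research*, 67:1053–1068, 2019. Numbering refers to the preprint.

[6] S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807, 2021.

[7] P. Frankl and V. Rödl. Forbidden intersections. *Transactions of the American Mathematical Society*, 300:259–286, 1987.

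[8] M. Furst, J. B. Saxe, and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 17:13–27, 1984.

[9] M. Gläser and M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320, 2023.

[10] L. Gouveia. A $2n$ constraint formulation for the capacitated minimal spanning tree problem. *Operations Research*, 43:130–141, 1995.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[12] J. Huchette and J. P. Vielma. A combinatorial approach for small and strong formulations of disjunctive constraints. arXiv:1607.04803, 2016.

[13] P. Keevash and E. Long. Forbidden vector-valued intersections. arXiv:1706.03740, 2017.

[14] M. Rothschild and J. E. Stiglitz. Increasing risk: I. A definition. *Journal of Economic Theory*, 2:225–243, 1970.

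[15] H. Salemi and D. Davarnia. Solving unsplittable network flow problems with decision diagrams. arXiv:2301.01844, 2023.

# Appendix

## A Proofs

Throughout, $u=\max_eu_e$.

### A.1 Proof of Proposition 1

*Proof.* A vector $x\in X_n$ is feasible exactly when $h(x)\in\mathcal H$, and $r(x)$ is $n$ times the value of $h(x)$. This gives the upper bound. For the lower bound, let $q$ be a common denominator of an optimal vertex of $\mathcal H$. Realize this profile on $q\lfloor n/q\rfloor$ copies of each arc, and leave the other copies empty. □

### A.2 Proof of Proposition 2

*Proof.* Fix $e$ and $1\le k<u_e$, and take $h\in\mathcal H$ with $h_{e,u_e}>0$. On every arc $f$, remove the mass $h_{f,u_e}$ and add $(u_e/k)h_{f,u_e}$ at length $k$. Then divide all masses at positive lengths by $u_e$, and put the remaining probability at length 0.

The result is a profile with mean $m(h)/u_e$. It satisfies (1) at every NSNM node, so it lies in $\mathcal H$, and its $(e,k)$ entry is positive. The profile of the zero flow also lies in $\mathcal H$. Hence every entry is positive somewhere on $\mathcal H$, and we let $h^0$ be the average of the vertices of $\mathcal H$. □

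### A.3 Proof of Proposition 3

*Proof.* Let $x\in\mathcal S^n_E$, and pair its nonzero incoming flows with equal outgoing flows. The pairs are the edges of a bipartite multigraph on $\delta^-(E)\cup\delta^+(E)$ with maximum degree at most $n$. By König's edge coloring theorem, they split into $n$ matchings.

The $i$th matching, together with the flows $x_{e,i}$ on the arcs outside $\delta^-(E)\cup\delta^+(E)$, defines a point of $\mathcal S^1_E$. These $n$ points have average $(\frac1n\sum_ix_{e,i})_{e\in A}$.

We may therefore impose on this vector of averages a linear description of $\operatorname{conv}\mathcal S^1_E$, for each $E$ in turn. The number of cuts does not depend on $n$. Since the vector of averages also lies in $\mathcal L_1$, the cuts prove the bound $nz^{\rm agg}$. □

### A.4 Proof of Proposition 4

We use the following theorem of Frankl and Rödl [7], in the form given in [13, Theorem 1.1].

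> For every $\varepsilon\in(0,1)$ there are $\xi>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $\max\{0,2b-N\}+\varepsilon N\le l\le b-\varepsilon N$. Let $\mathcal A$ contain at least a fraction $(1-\xi)^N$ of the $b$-subsets of $[N]$. Then, among the ordered pairs of $b$-subsets that share exactly $l$ elements, at least a fraction $(1-\varepsilon)^N$ lie in $\mathcal A\times\mathcal A$.

Suppose that $l$, $b-l$ and $N-2b+l$ are fixed positive multiples of $N$. Since $\varepsilon$ can be arbitrarily small, a family of density $2^{-o(N)}$ then contains a fraction $2^{-o(N)}$ of these pairs.

*Proof.* For $0<k<u_e$, let $\Delta^{e,k}$ have entries $-1,2,-1$ in positions $(e,k-1),(e,k),(e,k+1)$, and zeros elsewhere. We proceed in two steps.

(1) Suppose that $\tau=\sigma+a\Delta^{e,k}$ with $a>0$. Let $n\sigma$ and $na$ be integral, and let $K$ be convex and $\sigma$-large.

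Call an ordered pair $(x,y)$ of points of $\Omega_n(\sigma)$ *adjacent* if $(x_{e,i},y_{e,i})$ equals $(k-1,k+1)$ for $an$ indices $i$, equals $(k+1,k-1)$ for $an$ indices $i$, and $x$ and $y$ agree everywhere else. The midpoint of an adjacent pair lies in $\Omega_n(\tau)$.

Conversely, take a point of $\Omega_n(\tau)$. The adjacent pairs with this midpoint correspond to the ordered choices of two disjoint sets of $an$ copies of $e$ that carry $k$ cars. Their number is positive and does not depend on the point. By convexity, $\mu_\tau(K)$ is therefore at least the fraction of adjacent pairs that lie in $K\times K$.

Partition $\Omega_n(\sigma)$ into classes by ignoring the distinction between $k-1$ and $k+1$ on the copies of $e$. Every adjacent pair lies within one class. Recording which copies carry $k+1$ cars identifies each class with the $b$-subsets of an $N$-set, where

$$
N=n(\sigma_{e,k-1}+\sigma_{e,k+1}),\qquad b=n\sigma_{e,k+1}.
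$$

Adjacency then means sharing exactly $l=b-an$ elements. The numbers

$$
l=n\tau_{e,k+1},\qquad b-l=an,\qquad N-2b+l=n\tau_{e,k-1}
$$

are fixed positive multiples of $N$.

Let $p=\mu_\sigma(K)\ge2^{-o(n)}$. The set $K$ has density at least $p/2$ in at least a fraction $p/2$ of the classes. In each of these classes, $K\times K$ contains a fraction $2^{-o(n)}$ of the adjacent pairs, by the Frankl–Rödl theorem. All classes have equally many adjacent pairs, so $\mu_\tau(K)\ge2^{-o(n)}$.

(2) In general, let $a_{e,k}=\phi_{e,k}(\sigma)-\phi_{e,k}(\tau)\ge0$. The linear map $\phi$ sends $\Delta^{e,k}$ to the negative of the unit vector indexed by $(e,k)$. Since $\sigma$ and $\tau$ have equal means, it follows that

$$
\tau=\sigma+\sum_{e}\sum_{0<k<u_e}a_{e,k}\Delta^{e,k}.
$$

Go from $\sigma$ to $\tau$ in $T$ rounds. In each round, add the nonzero vectors $a_{e,k}\Delta^{e,k}/T$ one at a time. All intermediate vectors are within $O(1/T)$ of the segment $[\sigma,\tau]$. For a sufficiently large constant $T$, they are therefore positive rational profiles. Let $q$ be a common denominator of these profiles, and apply step (1) a constant number of times. □

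### A.5 Proof of Proposition 5

*Proof.* A *pattern* assigns integer values within the capacity bounds to at most $\kappa$ coordinates. It is *forbidden* if no point of $U$ agrees with it. Every point of $X_n$ that lies in a member of $\mathcal F$ agrees with a forbidden pattern.

We construct coordinate sets $\emptyset=J_0\subseteq\dots\subseteq J_\kappa$ of size $o(n)$, and $\sigma$-large sets $U=U_0\supseteq\dots\supseteq U_\kappa$. All points of $U_j$ will have the same values on $J_j$. A forbidden pattern is *live* at stage $j$ if it is consistent with these values. Its coordinates outside $J_j$ are *free*. A live pattern has at least one free coordinate, since otherwise all points of $U_j$ would agree with it.

At stage $j<\kappa$, choose a maximal collection of live patterns whose sets of free coordinates are pairwise disjoint. Let $p$ be their number, and let $\eta$ be the smallest entry of $\sigma$.

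Draw $x$ uniformly from $\Omega_n(\sigma)$, conditioned on the common values on $J_j$. As long as at most $\eta n/2$ coordinates have been fixed or revealed, any other coordinate takes any given admissible value with conditional probability at least $\eta/2$. For large $n$ we have $|J_j|\le\eta n/4$.

Let $p'=\min\{p,\lfloor\eta n/(4\kappa)\rfloor\}$, and reveal the free coordinates of $p'$ of the chosen patterns, one pattern at a time. Each pattern is matched with conditional probability at least $(\eta/2)^\kappa$. Points of $U_j$ match none of them, so

$$
\mu_\sigma(U_j)\le\big(1-(\eta/2)^\kappa\big)^{p'}.
$$

Since $U_j$ is $\sigma$-large, $p'=o(n)$, and hence $p=o(n)$.

Add the free coordinates of the $p$ patterns to $J_j$ to obtain $J_{j+1}$. Let $U_{j+1}$ consist of the points of $U_j$ with the most frequent assignment to the added coordinates. This loses a factor of at most $(u+1)^{\kappa p}=2^{o(n)}$. By maximality, every pattern that remains live has lost a free coordinate.

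Consequently, no pattern is live at stage $\kappa$. All points of $\operatorname{conv}U_\kappa$ have the common values on $J_\kappa$, so none agrees with a forbidden pattern. We take $U'=U_\kappa$. □

### A.6 Proof of Proposition 6

*Proof.* We proceed in three steps.

(1) *Choice of profiles.* Let $\bar x$ be a rational point attaining $z^{\rm agg}$. For each $E\subseteq\bar V$, write $\bar x$ as a rational convex combination of points of $\mathcal S^1_E$. The same combination of their profiles is a profile $g^E\in\mathcal H_E$ with mean $\bar x$.

Let $g$ be the profile with mean $\bar x$ that uses only the lengths $0$ and $u_e$ on each arc $e$. For $0\le j\le u_e$ we have $(j-k)^+\le j(u_e-k)/u_e$, with equality at $j=0$ and $j=u_e$. Hence $g^E\preceq g$. With $h^0$ from Proposition 2, put

$$
\sigma=(1-\epsilon)g+\epsilon h^0,\qquad\tau^E=(1-\epsilon)g^E+\epsilon h^0.
$$

Here $\epsilon>0$ is rational and small enough that the value of $\sigma$ exceeds $\beta$. All these profiles are positive, rational and balanced. Moreover, $\tau^E\in\mathcal H_E$ and $\tau^E\preceq\sigma$. Choose $q$ so that Proposition 4 applies to all pairs $(\sigma,\tau^E)$.

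(2) *Reduction to multiples of $q$.* If the proposition fails, there is a sequence of trees proving $n\beta$, with $n\to\infty$ and $|\mathcal T|^{d+1}=2^{o(n)}$. Let $n'=q\lfloor n/q\rfloor$, and substitute zero for the last $n-n'$ copies of every arc.

Padding with zeros maps $\mathcal L_{n'}$ into $\mathcal L_n$ and $\mathcal S^{n'}_E$ into $\mathcal S^n_E$. The result is therefore a flow-space tree for $I^{n'}$. It has the same size and no new wide children, and it proves the bound $n\beta$. For large $n$, all points of $\Omega_{n'}(\sigma)$ have reward greater than $n\beta$. After renaming, we may assume that $q$ divides $n$ and that no leaf cell meets $\Omega_n(\sigma)$.

(3) *A point that violates (2).* Each $x\in\Omega_n(\sigma)$ lies in the root cell. Move it down the tree for as long as the cell of some child contains it. It stops at an internal subproblem $w$, and it lies in no set $P_{w'}$ with $w'$ a child of $w$. Record $w$ and, for each wide child of $w$, one inequality that $x$ violates.

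There are at most $|\mathcal T|^{d+1}$ possible records. The set $U$ of points with the most frequent record is thus $\sigma$-large. Let $w$ be its subproblem. Passing to a subsequence, we assume that the label $E$ of $w$ does not depend on $n$.

The set $\operatorname{conv}U$ lies in $C_w$. It misses $P_{w'}$ whenever the child $w'$ is wide or has a single inequality, because all points of $U$ violate one common inequality of $w'$. The remaining children involve at most $\kappa$ variables each. By Proposition 5, there is a $\sigma$-large $U'\subseteq U$ such that $X_n\cap\operatorname{conv}U'$ misses $P_{w'}$ for every child $w'$.

By Proposition 4, for large $n$ the set $\operatorname{conv}U'$ contains a point of $\Omega_n(\tau^E)\subseteq\mathcal S^n_E$. This point lies in $C_w\cap\mathcal S^n_E$ and in no $P_{w'}$, which contradicts rule (2). □

### A.7 Proof of Proposition 7

*Proof.* Let $D=\sum_eu_e$ be the number of coordinates of $\phi$.

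Suppose first that $d<D$. Use two-way variable branching until all flows are fixed. Remove each infeasible point that remains with the cut $0\le-1$, labeled by a node at which it violates NSNM. Feasible points have reward at most $nz^*$. The size is $2^{O(n)}=2^{O(n/d)}$.

From now on, let $d\ge D$ and $d'=\lfloor d/D\rfloor\ge d/(2D)$. Let $\mathcal B$ be the compact set of balanced profiles of value at least $\beta$. If $\mathcal B$ is empty, then $\mathcal L_n$ already proves the bound. Otherwise $\bar V\ne\emptyset$, because $\mathcal B\cap\mathcal H=\emptyset$. We continue in three steps.

(1) *Choice of a node.* The continuous function

$$
h\mapsto\max_{v\in\bar V}\ \min_{g\in\mathcal H_{\{v\}}}\|\phi(h)-\phi(g)\|_\infty
$$

is positive on $\mathcal B$. It is therefore at least $4\eta$ on $\mathcal B$, for some $\eta>0$. We claim that for every $\theta\in\mathbb R^D$ there is $v\in\bar V$ with

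$$
\|\phi(g)-\theta\|_\infty\ge2\eta,\qquad\forall g\in\mathcal B\cap\mathcal H_{\{v\}}. \tag{3}
$$

If no $h\in\mathcal B$ has $\|\phi(h)-\theta\|_\infty<2\eta$, any node will do. Otherwise, take such an $h$ and a node attaining the maximum above. The triangle inequality then gives (3).

(2) *Choice of partitions.* Let

$$
b=\Big\lceil\frac{u^2}{\eta^2}\Big(\ln n+\frac{n\ln(u+1)}{d'}\Big)\Big\rceil=O(n/d).
$$

A partition of $[n]$ is *good* for $y\in\{0,\dots,u\}^n$ if the average of $y$ on each block exceeds its overall average by at most $\eta$. We claim that there are $d'$ partitions, with blocks of size at most $2b$, that include a good one for every $y$.

If $b\ge n$, use the partition with one block. Otherwise, fix a partition with block sizes between $b$ and $2b$, and apply $d'$ independent uniform permutations of $[n]$ to it. By Hoeffding's inequality for sampling without replacement [11], a given block fails for a given $y$ with probability at most $\exp(-2b\eta^2/u^2)$. One partition thus fails with probability at most

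$$
n\exp(-2b\eta^2/u^2)<(u+1)^{-n/d'}.
$$

All $d'$ partitions fail with probability less than $(u+1)^{-n}$. A union bound over $y$ proves the claim.

(3) *The tree.* At the root, branch on $r(x)\le n\beta$ or $r(x)\ge n\beta$. The first child is a leaf. To the second child and to each of its descendants $w$, we attach a vector $\theta$ such that

$$
h(x)\in\mathcal B\quad\text{and}\quad\phi(h(x))\le\theta,\qquad\forall x\in C_w\cap X_n. \tag{4}
$$

Initially, $\theta=(u,\dots,u)$.

Label $w$ by a node $v$ that satisfies (3). For each coordinate $(e,k)$ and each of the $d'$ partitions, create a child with the system

$$
\sum_{i\in J}(x_{e,i}-k)\le|B|(\theta_{e,k}-\eta),\qquad\text{for all blocks }B\text{ and all }J\subseteq B. \tag{5}
$$

There are at most $Dd'\le d$ children. System (5) says that the average of $(x_{e,i}-k)^+$ on each block is at most $\theta_{e,k}-\eta$.

To verify rule (2), let $x\in C_w\cap\mathcal S^n_{\{v\}}$. By (3) and (4), some coordinate satisfies $\phi_{e,k}(h(x))\le\theta_{e,k}-2\eta$. Then $x$ satisfies (5) for any partition that is good for the vector $y_i=(x_{e,i}-k)^+$.

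Averaging over the blocks shows that (4) holds at the child with $\theta_{e,k}$ lowered by $\eta$. If the lowered entry is negative, the inequality with $J=\emptyset$ makes the cell empty, and the child is a leaf. The depth is therefore at most $Du/\eta+2$.

Each child has at most $n2^{2b}$ inequalities. The size is at most $d^{O(1)}n2^{2b}$, which is $2^{O(n/d)}$ because $\log d\le\log n\le n/d$. □

### A.8 Proof of Proposition 8

*Proof.* Replace every profile $\sigma$ of the ladder by $(1-\epsilon)\sigma+\epsilon h^0$, for a small rational $\epsilon>0$. This gives a ladder of positive profiles whose value still exceeds $\beta$. Choose $q$ so that Proposition 4 applies to all comparable pairs of these profiles.

Suppose that trees of size less than $n^R$ prove $n\beta$ for infinitely many $n$. As in step (2) of Section A.6, we may assume that $q$ divides $n$, that $|\mathcal T|\le2n^R$, and that no leaf cell meets $\Omega_n(\sigma)$ for any profile $\sigma$ of the ladder. Put $d=\lceil n/\log^2n\rceil$, so that $|\mathcal T|^d=2^{o(n)}$.

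We prove the following claim by downward induction on $j$. Let $\sigma\in\Sigma_j$, and let subproblems $w$ have $\sigma$-large cells along a subsequence. Then, for all large $n$ in that subsequence, the subtree rooted at $w$ has at least $d^{R+1-j}$ subproblems.

The claim is trivial for $j=R+1$. Suppose that it holds for $j+1$ and fails for $j$, and keep only the values of $n$ at which the bound fails. Call a subproblem *heavy* if its subtree has at least $d^{R-j}$ subproblems. Every subproblem in the subtree of $w$ has fewer than $d$ heavy children.

Move each point of $C_w\cap\Omega_n(\sigma)$ down from $w$ for as long as the cell of some heavy child contains it. It stops at an internal subproblem. Record this subproblem and one violated inequality for each of its heavy children. There are at most $|\mathcal T|^d$ records.

Let $K$ be the convex hull of the points with the most frequent record, and let $w'$ be their subproblem. Then $K$ is $\sigma$-large, lies in $C_{w'}$, and misses the cells of all heavy children of $w'$.

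Pass to a subsequence on which the label $E$ of $w'$ is constant. Take $\tau\in\Sigma_{j+1}\cap\mathcal H_E$ with $\tau\preceq\sigma$. By Proposition 4, $K$ is $\tau$-large. By rule (2), $K\cap\Omega_n(\tau)$ is covered by the cells of the children of $w'$ that are not heavy. There are at most $|\mathcal T|$ such children, so one of them has a $\tau$-large cell. By the induction hypothesis, this child is heavy for large $n$. This contradiction proves the claim.

The root cell contains $\Omega_n(\sigma)$ for every $\sigma\in\Sigma_0$. The claim gives $|\mathcal T|\ge d^{R+1}>2n^R$ for large $n$, a contradiction. □

### A.9 Proof of Proposition 9

*Proof.* A single train can saturate any given arc while using the arcs $b_l$ on all other legs. Hence Assumption 1 holds.

A feasible flow of $I^n$ decomposes into at most $2n$ trains of constant length from $s$ to $t$. A train of length $k$ earns at most $\sum_{l:\,2^l\ge k}k2^{-l}\le2$. Thus $\mathrm{OPT}_n\le4n$. By Proposition 8, it suffices to construct a ladder of height $R+1$ and value greater than $4\alpha$.

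Let $\lambda=2^{-R-3}$. Consider tuples $T=(T_1,\dots,T_L)$ with $l\in T_l\subseteq[L]$ and $|T_l|\le2^{R+1}$. Define a profile $\sigma^T$ as follows.

- Arc $a_l$ has mass $\lambda$ at length $2^l$.
- Arc $b_l$ has mass $\lambda$ at length $2^i$ for each $i\in T_l\setminus\{l\}$, and mass $\frac12-\frac{\lambda}{M}\sum_{i\in T_l}2^i$ at length $M$.
- All remaining mass is at length 0.

Since $\lambda|T_l|\le1/4$, all masses are nonnegative. The means on $a_l$ and $b_l$ are $\lambda2^l$ and $M/2-\lambda2^l$. They do not depend on $T$, they are balanced, and their value is $\lambda L>4\alpha$.

We use two further properties.

(i) If $T_l\subseteq T'_l$ for all $l$, then $\sigma^{T'}\preceq\sigma^T$. Indeed, adding an index to $T_l$ takes mass from the lengths $0$ and $M$ of arc $b_l$ and places it at its mean.

(ii) At every positive length, the total mass of the two arcs of leg $l$ is determined by the set $T_l$ and does not otherwise depend on $l$.

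For $0\le j\le R+1$, let $\Sigma_j$ consist of the profiles $\sigma^T$ with $|T_l|\le2^j$ for all $l$. Take $j\le R$, $\sigma^T\in\Sigma_j$ and $E\subseteq\bar V$.

Split $E$ into maximal runs of consecutive nodes. Each run is entered by one leg and left by another, and no leg belongs to two of these pairs. For each pair $\{l,l'\}$, set $T'_l=T'_{l'}=T_l\cup T_{l'}$. Leave the other sets unchanged.

Then $\sigma^{T'}\in\Sigma_{j+1}$. By (i), $\sigma^{T'}\preceq\sigma^T$, and by (ii), $\sigma^{T'}\in\mathcal H_E$. Hence $\Sigma_0,\dots,\Sigma_{R+1}$ is the required ladder. □
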